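# Critical order of higher-order nonlinear shrinkage estimators of large-dimensional precision matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** The higher-order shrinkage estimator of the precision matrix is a polynomial of degree $m$ in the Moore-Penrose or ridge-type inverse of the sample covariance matrix, fitted by minimizing an estimated loss. This paper determines the order at which the estimated loss ceases to have a minimum. We assume normal data, $p/n\to c_0>1$, a regular population spectrum and a fixed ridge parameter. The critical order is asymptotic to $\log n/\gamma$, where $\gamma$ is a value of the Green function of the complement of the limiting spectrum. Below it, the estimator asymptotically matches the best polynomial of the same order. Just above it, the excess loss is computed explicitly. Replacing $n$ by $n-1$ in the concentration ratio raises the critical order to $n^{1/3+o(1)}$. A single supercritical spike $\sigma$ in an identity covariance matrix brings it back to an explicit multiple of $\log n$, just above which the eigenvalue $1/\sigma$ of the precision matrix is estimated by $-1/\sigma$.

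*Key words and phrases.* Moore-Penrose inverse, ridge-type inverse, nonlinear shrinkage, Hankel matrix, Green function, random matrix theory.

## 1. Introduction

Nonlinear shrinkage is a standard method for estimating covariance and precision matrices when the dimension $p$ is comparable to the sample size $n$ (see [10], [11]). For $p>n$, Bodnar and Parolya [6] proposed to use a polynomial of degree $m$ in a generalized inverse of the sample covariance matrix. Its coefficients solve a linear system with a Hankel matrix $\widehat{\mathbf M}(m,t)$, whose entries are the consistent moment estimators of [5].

If the moments were known, raising the order could only reduce the loss. The matrix $\widehat{\mathbf M}(m,t)$, however, is not a Gram matrix, and its positive definiteness is obtained in [6] only for fixed $m$ and large $n$. The closest later work is [4], where convergence to the oracle formula is proved for slowly increasing orders. Theorem 2.3 there treats the covariance matrix for $m=o(\log n)$, under an assumed bound on the estimation error, and Theorem 3.5 is its counterpart for the precision matrix. To our knowledge, it has not been asked at which order the method stops working, or what it returns afterwards.

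We call the smallest $m$ for which $\widehat{\mathbf M}(m,t)$ is not positive definite the *critical order*. For normal data and a fixed ridge parameter $t$, we obtain the following values. Here $g$ is the Green function of the complement of the limiting nonzero spectrum, $\theta$ is the limit of the outlying sample eigenvalue, and $t=0$ stands for the Moore-Penrose inverse.

| Estimator | Population | Critical order |
|---|---|---|
| Moore-Penrose, as in [6] | regular | $(1+o(1))\log n/g(\infty,0)$ |
| Ridge-type, as in [6] | regular | $(1+o(1))\log n/g(0,-t)$ |
| Either, with $p/(n-1)$ for $p/n$ | regular | $n^{1/3+o(1)}$ |
| Either, with $p/(n-1)$ for $p/n$ | identity with one supercritical spike | $(\tfrac32+o(1))\log n/g(\theta,-t)$ |

The transition also affects the estimate itself. For the identity covariance matrix, the loss of the Moore-Penrose estimator jumps from $0$ to $1-1/c_0$ at the order $2\log n/\log c_0$. These effects occur in exact arithmetic and are distinct from the numerical ill-conditioning noted in [4].

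Several ingredients come from earlier work. The probabilistic input is the local law of Knowles and Yin [9]. Residues at the zeros of an empirical Stieltjes transform were used by Mestre [12], and the replacement of $n$ by $n-1$ is the substitution principle of [14]. Orthogonal polynomials of random positive spectral measures were compared with their limits in [7] and [8]. A cubic relation between the degree and the number of nodes is known for least squares on deterministic nodes with a square-root density [1]. The functional studied here is not a measure: its Stieltjes transform has double poles, and these produce the transitions.

Section 2 treats the two estimators of [6]. Section 3 deals with their adjusted versions, and Section 4 concludes.

## 2. Critical order of the bona fide estimator

Let $\mathbf S_n$ be the centered sample covariance matrix, with divisor $n$, of $n$ independent and identically distributed observations with covariance matrix $\boldsymbol\Sigma$. Put $N=n-1$, $c=p/N$ and $q_l=p^{-1}\mathrm{tr}[\boldsymbol\Sigma^l]$. We assume that

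**(A1)** the eigenvalues $\tau_1,\dots,\tau_p$ of $\boldsymbol\Sigma$ are bounded away from zero and infinity;

**(A2)** the observations are normally distributed and $c\to c_0\in(1,\infty)$.

Let $\lambda_1\ge\dots\ge\lambda_N$ be the nonzero eigenvalues of $\mathbf S_n$, and let $s(z)=N^{-1}\sum_i(z-\lambda_i)^{-1}$.

Fix $t\ge0$. Let $\mathbf S_n^\#$ be the Moore-Penrose inverse of $\mathbf S_n$ if $t=0$, and $(\mathbf S_n+t\mathbf I_p)^{-1}$ if $t>0$. Its eigenvalues are $y(\lambda_i)$, where $y(z)=1/(z+t)$, together with an eigenvalue $y_0$ on the null space of $\mathbf S_n$. Here $y_0=0$ if $t=0$, and $y_0=1/t$ otherwise. We write $\tilde f(z)=f(y(z))$, and $\mathcal P_m$ for the real polynomials of degree at most $m$.

With $\Lambda_l[f]=p^{-1}\mathrm{tr}[f(\mathbf S_n^\#)\boldsymbol\Sigma^l]$, the loss is
$$L_n(P)=p^{-1}\|P(\mathbf S_n^\#)\boldsymbol\Sigma-\mathbf I_p\|_F^2=\Lambda_2[P^2]-2\Lambda_1[P]+1 .$$
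In [6], $q_1$ and $q_2$ are estimated by $\hat q_1=p^{-1}\mathrm{tr}[\mathbf S_n]$ and $\hat q_2=p^{-1}\mathrm{tr}[\mathbf S_n^2]-\hat c\hat q_1^2$, with $\hat c=p/n$. The moments $\Lambda_l[y^j]$, $j\ge1$, are estimated by recursions in Bell polynomials. By linearity, these estimators define functionals $\hat\Lambda_1$ and $\hat\Lambda_2$. The *adjusted* estimator uses $\hat c=p/N$ instead of $p/n$ in all these formulae.

In either case, $\widehat{\mathbf M}(m,t)=(\hat\Lambda_2[y^{i+j}])_{i,j=0}^m$. The bona fide estimator is $\hat P(\mathbf S_n^\#)$, where $\hat P\in\mathcal P_m$ solves
$$\hat\Lambda_2[\hat P\phi]=\hat\Lambda_1[\phi]\qquad\text{for all }\phi\in\mathcal P_m .$$
We denote the critical order by $m^*$. The matrices are nested, so $\widehat{\mathbf M}(m,t)$ is positive definite exactly for $m<m^*$. The excess loss is
$$E_n(m)=L_n(\hat P)-\min_{P\in\mathcal P_m}L_n(P).$$

The recursions can be solved in closed form. Define $\hat w$ by
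$$\frac1{\hat w}=\frac Nn s\ \ \text{(Moore-Penrose)},\qquad \frac1{\hat w}=\frac Nn s+\frac1{nz}\ \ \text{(ridge-type)},\qquad \frac1{\hat w}=s\ \ \text{(adjusted)},$$
and put
$$\hat T_1(z)=\frac{z-\hat w}{\hat cz},\qquad \hat T_2(z)=\frac{\hat w\,(z-\hat c\hat q_1-\hat w)}{\hat cz}.\tag{2.1}$$

**Lemma 2.1.** *For every polynomial $f$ and $l=1,2$,*
$$\hat\Lambda_l[f]=\hat q_lf(0)-\operatorname{Res}_{z=-t}\big[(\tilde f(z)-f(0))\,\hat T_l(z)\big].$$

*Proof.* Since $\mathbf S_n$ has rank $N$, formulae (2.22) and (2.40) of [6] give the derivatives at $u=t$ of $\hat v(u)=-1/\hat w(-u)$. Let $\hat t$ be the local inverse of $\hat v$. The recursions (2.23) and (2.41) of [6] are Faà di Bruno's formula for $\hat t(\hat v(u))=u$, so $\hat h_{k+1}=(-1)^k\hat t^{(k)}/k!$ in the notation of [6]. It follows that $\hat d_{k,l}=(-1)^kD_l^{(k)}/k!$, where
$$D_1(v)=(1/v-\hat t(v))/\hat c,\qquad D_2(v)=(\hat q_1-D_1(v))/v .$$
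By the formulae of Faà di Bruno and Leibniz, the estimator of $\Lambda_l[y^j]$ is $(-1)^{j-1}$ times the coefficient of $(u-t)^{j-1}$ in the Laurent expansion of $D_l(\hat v(u))/u$ at $t$. Finally, $\hat T_l(z)=D_l(\hat v(-z))/z$. □

For the ridge-type and adjusted estimators, $\hat w=z-\hat c\hat q_1-\hat c\hat q_2/z+O(z^{-2})$ at infinity, so $\hat T_l=\hat q_l/z+O(z^{-2})$. The residue theorem then gives
$$\hat\Lambda_l[f]=f(y_0)\operatorname{Res}_0\hat T_l+\sum_\mu\operatorname{Res}_\mu[\tilde f\,\hat T_l],\tag{2.2}$$
where $\mu$ runs over the poles of $\hat w$. These poles are real and simple, and they interlace the poles of $1/\hat w$.

Near such a pole, write $\hat w=-a/(z-\mu)+w_\mu+O(z-\mu)$ with $a>0$, and put $J\phi=(\tilde\phi(\mu),\tilde\phi'(\mu))^\top$. Expanding (2.1), we find that $\mu$ contributes $(J\phi)^\top\mathbf D\,JP$ to $\hat\Lambda_2[P\phi]$ and $\boldsymbol\xi^\top J\phi$ to $\hat\Lambda_1[\phi]$, where
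$$\mathbf D=\begin{pmatrix}A&-b\\-b&0\end{pmatrix},\quad \boldsymbol\xi=\begin{pmatrix}b/a\\0\end{pmatrix},\quad b=\frac{a^2}{\hat c\mu},\quad A=\frac a{\hat c\mu}\Big(2w_\mu-\mu+\hat c\hat q_1+\frac a\mu\Big).\tag{2.3}$$
The matrix $\mathbf D$ is always indefinite, and
$$\mathbf D^{-1}=-\begin{pmatrix}0&1/b\\1/b&A/b^2\end{pmatrix},\qquad \mathbf D^{-1}\boldsymbol\xi=\begin{pmatrix}0\\-1/a\end{pmatrix}.\tag{2.4}$$

Next, we introduce the deterministic equivalents. Let $\varrho$ be the companion Marčenko-Pastur law of $(\boldsymbol\Sigma,c)$, and let $K_n$ be its support. Put $G(z)=\int(z-x)^{-1}\varrho(dx)$ and $v_0=-G(0)$. The function $w=1/G$ solves
$$z=w+\frac cp\sum_{i=1}^p\frac{\tau_iw}{w-\tau_i}.\tag{2.5}$$
In particular, $|w|\asymp1$ on compact sets that do not contain $z=0$. Our last assumption is that

**(A3)** all edges and bulk components of $\varrho$ are regular in the sense of [9, Definition 2.7], and the edges converge as $n\to\infty$.

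It holds for $\boldsymbol\Sigma=\mathbf I_p$, and further examples are given in [9, Examples 2.8 and 2.9]. Let $K$ be the limit of $K_n$, and let $g(\cdot,\cdot)$ be the Green function of $\overline{\mathbb C}\setminus K$.

Put
$$T_l(z)=\frac1p\sum_{i=1}^p\frac{\tau_i^l\,w}{z(w-\tau_i)} .$$
By (2.5), $T_0=(1-1/c)/z+G/c$, and $T_1,T_2$ are given by (2.1) without hats. Each function $w/(z(w-\tau_i))$ is the Cauchy transform of a probability measure. Hence $T_l$ is the Cauchy transform of a positive measure comparable to $(1-1/c)\delta_0+\varrho/c$. Its mass at zero is $d_l\asymp1$, where
$$d_1=\frac1{cv_0},\qquad d_2=\frac{q_1-d_1}{v_0}.$$
Let $\nu_l$ be the image of this measure under the map that sends $x\in K_n$ to $y(x)$ and $0$ to $y_0$. We use the norms
$$\|P\|^2=\int_{y(K_n)}P^2\,d\nu_2,\qquad \|P\|_*^2=\int P^2\,d\nu_2=\|P\|^2+d_2P(y_0)^2 .$$

Let $\eta(z)=\operatorname{dist}(z,K_n)$. Under (A1)-(A3), the following facts hold for each $\delta>0$ with probability tending to one (see [9, Sections 2.2 and 3.2, Appendix A]).

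**(R1)** The set $K_n$ is a union of boundedly many bounded intervals, whose endpoints stay apart from each other and from zero. The density of $\varrho$ is comparable to $\operatorname{dist}(x,\partial K_n)^{1/2}$.

**(R2)** All $\lambda_i$ satisfy $\eta(\lambda_i)\le n^{-2/3+\delta}$. Their empirical distribution function differs from that of $\varrho$ by at most $n^{-1+\delta}$.

**(R3)** Uniformly for $|z|\asymp1$ with $\eta(z)\ge n^{-2/3+\delta}$,
$$\Big|\frac1p\mathrm{tr}\big[\boldsymbol\Sigma^l(z\mathbf I_p-\mathbf S_n)^{-1}\big]-T_l(z)\Big|\le n^\delta\Big\{\Big(\frac1n\int\frac{\varrho(dx)}{|x-z|^2}\Big)^{1/2}+\frac1{n\eta(z)}\Big\}.$$

Here (R2) is eigenvalue rigidity, and (R3) is the anisotropic law, inside and outside the spectrum, averaged over the eigenvectors of $\boldsymbol\Sigma$. They apply because $(n/N)\mathbf S_n$ is a normalized Wishart matrix with $N$ degrees of freedom. The factor $n/N$ moves the eigenvalues by $O(1/n)$ and changes $T_l$ by $O(1/(n\eta))$, which affects neither statement.

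In what follows, $m=m_n$ is a deterministic sequence, $\varepsilon\in(0,1/3)$ is fixed, and $\delta>0$ is chosen small in terms of $\varepsilon$ and the model. Asymptotic estimates hold on events whose probability tends to one, uniformly in the polynomials involved.

**Lemma 2.2.** *Assume (A1)-(A3) and $m\le n^{1/3-\varepsilon}$. There is a system of contours $\Gamma$ that encloses $K_n$, all $\lambda_i$ and all poles of $\hat w$ in $[\lambda_N,\lambda_1]$, but not $0$ or $-t$, with the following property. If $\hat B_l[f]=(2\pi i)^{-1}\oint_\Gamma\tilde f\,\hat T_l\,dz$, then for $P,\phi\in\mathcal P_m$,*
$$\Big|\hat B_l[P\phi]-\int_{y(K_n)}P\phi\,d\nu_l\Big|\le C(m+1)^3n^{-1+\delta}\|P\|\|\phi\|,\tag{2.6}$$
$$\Lambda_l[P\phi]=\int P\phi\,d\nu_l+o(1)\|P\|_*\|\phi\|_* .\tag{2.7}$$
*Moreover, $\hat A_l:=\hat q_l-\hat B_l[1]=d_l+o(1)$.*

*Proof.* Parametrize each interval of $y(K_n)$ as $y=y_c+r_c\cos\vartheta$. Consider the ellipse $\vartheta=\varphi+ih$, $0\le\varphi\le2\pi$, where $h=1/(m+m_0)$ and $m_0$ is a large constant. Let $\Gamma$ be the preimage of these ellipses under $y(\cdot)$. On $\Gamma$,
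$$|\sin\vartheta|\ge h,\qquad \eta(z)\asymp h|\sin\vartheta|,\qquad |dz|\asymp|\sin\vartheta|\,d\varphi .$$
In particular, $\eta(z)\ge n^{-2/3+\varepsilon}$ on $\Gamma$.

Write $P\sin\vartheta=\sum_{k=0}^m\beta_k\sin((k+1)\vartheta)$. By (R1), $\sum_k\beta_k^2\le C\|P\|^2$. Since $(m+1)h\le1$, the integral of $|P\sin\vartheta|^2$ in $\varphi$ along the ellipse is at most $C\|P\|^2$. The Cauchy-Schwarz inequality now gives, for any function $F$,
$$\oint_\Gamma|\tilde P\tilde\phi F|\,|dz|\le C\|P\|\|\phi\|\,\sup_\Gamma\frac{|F|}{|\sin\vartheta|}.\tag{2.8}$$

Integrating by parts over each component of the $n^{-2/3+\delta}$-neighborhood of $K_n$, we obtain from (R2) that $|s-G|\le Cn^{-1+\delta}/\eta$ on and outside $\Gamma$. Similarly, $\hat q_l-q_l=O(n^{-1+\delta})$. Since $|G|\asymp1$ on $\Gamma$ and on $[\lambda_N,\lambda_1]$, the function $1/\hat w$ has no zero on the part of this interval that lies outside $\Gamma$. For the same reason, $|\hat T_l-T_l|\le Cn^{-1+\delta}/\eta$ on $\Gamma$. Now (2.8) yields (2.6) and the claim about $\hat A_l$.

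On $\Gamma$, the density of $\varrho$ at $x$ is at most $C(|\sin\vartheta|+|x-z|^{1/2})$. Hence $\int|x-z|^{-2}\varrho(dx)\le C/h$. If $F$ is the difference in (R3), the supremum in (2.8) is therefore
$$O\big(n^\delta\{(nh^3)^{-1/2}+(nh^3)^{-1}\}\big)=o(1).$$
This treats the nonzero eigenvalues in (2.7). The weight of the null space is $d_l+o(1)$, because $\Lambda_l[1]=q_l$ is the total mass of $\nu_l$. □

The limiting oracle shrinkage function is $f^\circ=d\nu_1/d\nu_2$. Let $\bar P$ be its orthogonal projection in $L^2(\nu_2)$ onto the polynomials of degree at most $\min(m,\sqrt{\log n})$.

**Lemma 2.3.** *Assume (A1)-(A3) and $m\le n^{1/3-\varepsilon}$.*

*(i) For $\phi\in\mathcal P_m$, $\int\phi\,d\nu_1-\int\bar P\phi\,d\nu_2=o(\|\phi\|_*)$. If $m\to\infty$, then $\|\bar P-f^\circ\|_*\to0$.*

*(ii) Whenever $\hat P$ exists, $E_n(m)^{1/2}=(1+o(1))\|\hat P-\bar P\|_*+o(1)$.*

*(iii) If $\hat\Lambda_2[\phi^2]\ge\frac12\|\phi\|_*^2$ and $\hat\Lambda_1[\phi]-\hat\Lambda_2[\bar P\phi]=o(\|\phi\|_*)$ on $\mathcal P_m$, then $E_n(m)\to0$.*

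*Proof.* Taking imaginary parts of $T_1$ and $T_2$ shows that $1/\tilde f^\circ(x)=2\operatorname{Re}w(x)-x+cq_1$ on $K_n$. The imaginary part of (2.5) gives $\frac cp\sum_i\tau_i^2|w-\tau_i|^{-2}<1$ for $\operatorname{Im}z>0$. Differentiating (2.5), we get $|1/w'-1|<1$, that is, $\operatorname{Re}w'>1/2$ (cf. [3]). Thus $\tilde f^\circ$ is monotone on $K_n$, and it is bounded by (A1).

The density of $\nu_2$ is bounded, and $y_0$ is separated from $y(K_n)$. Mollification and Jackson's theorem therefore show that polynomials of degree $k$ approximate $f^\circ$ in $L^2(\nu_2)$ as $k\to\infty$, uniformly in $n$. This proves (i), since the difference in (i) vanishes when $m\le\sqrt{\log n}$.

Let $P^*$ minimize $L_n$ on $\mathcal P_m$. By (i) and (2.7), $\Lambda_2[(P^*-\bar P)\phi]=o(\|\phi\|_*)$, and so $\|P^*-\bar P\|_*\to0$. Since $E_n(m)=\Lambda_2[(\hat P-P^*)^2]$, part (ii) follows. For (iii), take $\phi=\hat P-\bar P$ and use (ii). □

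The next lemma describes how freely a polynomial can be prescribed away from the spectrum.

**Lemma 2.4.** *Assume (A1)-(A3). Let $z_1\in(\mathbb R\cup\{\infty\})\setminus K$ with $z_1\ne-t$, and put $\gamma=g(z_1,-t)$. For each $\delta>0$, the following holds for large $n$ and all real $u$ in a fixed neighborhood of $y(z_1)$.*

*(i) $|P^{(j)}(u)|\le Ce^{m(\gamma+\delta)}\|P\|$ for $P\in\mathcal P_m$ and $j=0,1,2$.*

*(ii) For $m\ge5$, each $\mathbf x\in\mathbb R^3$ equals $(P(u),P'(u),P''(u))$ for some $P\in\mathcal P_m$ with $\|P\|\le Ce^{-m(\gamma-\delta)}|\mathbf x|$. If $y(z_1)\ne y_0$, the same holds with $\|P\|_*$.*

*Proof.* Shrinking and enlarging the intervals of $K$ slightly, we get fixed sets $K^-\subset K_n\subset K^+$ whose Green functions at $(z_1,-t)$ are within $\delta/4$ of $\gamma$. By conformal invariance, these are the Green functions of $y(K^\pm)$ with pole at infinity, evaluated at $y(z_1)$.

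The sine expansion used in Lemma 2.2 gives $\max_{y(K_n)}|P|\le C(m+1)^{3/2}\|P\|$. Part (i) follows from the Bernstein-Walsh inequality for $y(K^-)$ and Cauchy's estimate.

Let $F$ be a Fekete polynomial of degree $m-3$ for $y(K^+)$. Near $y(z_1)$, it satisfies
$$|F(u)|\ge C^{-1}e^{m(\gamma-\delta/2)}\max_{y(K^+)}|F|$$
(see [13, Theorem 5.5.7], which also contains the Bernstein-Walsh inequality). Its zeros lie in $y(K^+)$, so $|F^{(j)}(u)/F(u)|\le Cm^j$. Multiplying $F$ by the quadratic polynomial that produces the required values at $u$ proves (ii). For the last claim, use $(y-y_0)F$ in place of $F$. □

In particular, the first two derivatives of $\bar P$ at such points are $n^{o(1)}$. The last auxiliary result solves the estimating equations above the critical order.

**Lemma 2.5.** *Let $Q$ be a symmetric bilinear form on a Euclidean space $V$, with $\frac12\|\phi\|^2\le Q(\phi,\phi)\le2\|\phi\|^2$. Let $J:V\to\mathbb R^k$ be linear with a right inverse of norm at most $\rho$. Let $\mathbf D$ be symmetric and invertible, with $\rho^2\|\mathbf D^{-1}\|\le1/4$. Then the form $Q(P,\phi)+(J\phi)^\top\mathbf DJP$ is nondegenerate and has as many negative eigenvalues as $\mathbf D$.*

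*Suppose that $U$ is a linear functional and*
$$Q(\hat P,\phi)+(J\phi)^\top\mathbf DJ\hat P=U(\phi)+\boldsymbol\xi^\top J\phi\qquad\text{for all }\phi\in V .$$
*For any $\bar P\in V$, put $\Delta=\|U-Q(\bar P,\cdot)\|+\rho(|\mathbf D^{-1}\boldsymbol\xi|+|J\bar P|)$. Then*
$$\|\hat P-\bar P\|\le6\Delta,\qquad|\mathbf DJ\hat P-\boldsymbol\xi|\le6\rho\Delta .$$

*Proof.* Let $R$ be the right inverse of $J$ whose range is $Q$-orthogonal to $\ker J$. It minimizes the $Q$-norm, so $\|R\|\le2\rho$, and the matrix $\mathbf F$ of $Q(R\,\cdot,R\,\cdot)$ has norm at most $2\rho^2$. The form is the direct sum of $Q|_{\ker J}$ and $\mathbf D+\mathbf F$. Since $\|\mathbf D^{-1}\mathbf F\|\le1/2$, the matrices $\mathbf D+u\mathbf F$, $0\le u\le1$, are invertible and have the same inertia.

Write $\hat P-\bar P=P_0+R\mathbf x$ with $P_0\in\ker J$, and put $r=U-Q(\bar P,\cdot)$. Then $\|P_0\|\le2\|r\|$ and
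$$(\mathbf D+\mathbf F)\mathbf x=\boldsymbol\xi-\mathbf DJ\bar P+R^\top r .$$
Hence $\rho|\mathbf x|\le2\Delta$ and $\mathbf DJ\hat P-\boldsymbol\xi=R^\top r-\mathbf F\mathbf x$. Both bounds follow. □

### 2.1. Estimator based on the Moore-Penrose inverse

**Theorem 2.6.** *Assume (A1)-(A3). Consider the estimator of [6] with $t=0$, and put $\gamma=g(\infty,0)$. The following statements hold with probability tending to one, and the limits hold in probability.*

*(i) If $m\le(1-\varepsilon)\log n/\gamma$, then $\widehat{\mathbf M}(m,0)$ is positive definite and $E_n(m)\to0$.*

*(ii) If $(1+\varepsilon)\log n/\gamma\le m\le n^{1/3-\varepsilon}$, then $\widehat{\mathbf M}(m,0)$ is invertible and has exactly one negative eigenvalue. The intercept $\hat P(0)$ tends to zero, and*
$$E_n(m)-d_1^2/d_2\to0 .$$

*In particular, $m^*/\log n\to1/\gamma$ in probability.*

*Proof of Theorem 2.6:* At infinity, $\hat w=(n/N)(z-\bar\lambda)+O(1/z)$, where $\bar\lambda=N^{-1}\sum_i\lambda_i$. Also $\hat c\hat q_1=N\bar\lambda/n$. Therefore
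$$\hat T_1=-e_0+O(1/z),\qquad \hat T_2=-e_2z-e_1+O(1/z),$$
with $e_0=1/(\hat cN)$, $e_2=n/(\hat cN^2)$ and $e_1=O(1/n)$. Let $J\phi$ be the vector of the coefficients of $1,y,y^2$ in $\phi$. Lemma 2.1 and the residue theorem give
$$\hat\Lambda_2[P\phi]=\hat B_2[P\phi]+(J\phi)^\top\mathbf DJP,\qquad \hat\Lambda_1[\phi]=\hat B_1[\phi]+\boldsymbol\xi^\top J\phi,$$
where
$$\mathbf D=\begin{pmatrix}\hat A_2&e_1&e_2\\e_1&e_2&0\\e_2&0&0\end{pmatrix},\qquad\boldsymbol\xi=\begin{pmatrix}\hat A_1\\e_0\\0\end{pmatrix}.$$

(i) Lemma 2.4 with $z_1=\infty$ gives $|J\phi|\le Cn^{1-\varepsilon/2}\|\phi\|$. Together with (2.6), this yields
$$\hat\Lambda_2[P\phi]=\int P\phi\,d\nu_2+e_2P'(0)\phi'(0)+o(1)\|P\|_*\|\phi\|_*,\qquad \hat\Lambda_1[\phi]=\int\phi\,d\nu_1+o(\|\phi\|_*).$$
Since $e_2>0$, the form is positive definite. Since $\bar P'(0)=n^{o(1)}$, we have $e_2\bar P'(0)\phi'(0)=o(\|\phi\|_*)$. Lemma 2.3(iii) now applies.

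(ii) The upper left $2\times2$ block of $\mathbf D$ is positive definite, and $\det\mathbf D=-e_2^3<0$. So $\mathbf D$ has exactly one negative eigenvalue. Back substitution gives $\|\mathbf D^{-1}\|=O(n^2)$ and $|\mathbf D^{-1}\boldsymbol\xi|=O(n)$.

We apply Lemma 2.5 with the norm $\|\cdot\|$, the form $Q(P,\phi)=\hat B_2[P\phi]$ and $U=\hat B_1$. By Lemma 2.4(ii), we may take $\rho=n^{-1-\varepsilon/2}$. This proves the claim about the inertia.

By (2.6) and Lemma 2.3(i), $\Delta\to0$, and hence $\|\hat P-\bar P\|\to0$. The third coordinate of $\mathbf DJ\hat P-\boldsymbol\xi$ is $e_2\hat P(0)$, so $\hat P(0)=O(n\rho\Delta)\to0$. Since $\bar P(0)=d_1/d_2+o(1)$, we get $\|\hat P-\bar P\|_*^2=d_1^2/d_2+o(1)$. Lemma 2.3(ii) completes the proof. □

In the range (ii), the estimator thus asymptotically vanishes on the null space of $\mathbf S_n$, as the Moore-Penrose inverse itself does.

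For $\boldsymbol\Sigma=\mathbf I_p$, the map $z=1+c_0+\sqrt{c_0}(\zeta+1/\zeta)$ sends $\{|\zeta|>1\}$ conformally onto the complement of $K$, and $\zeta=-\sqrt{c_0}$ corresponds to $z=0$. Hence $\gamma=\frac12\log c_0$, and $d_1=d_2=1-1/c$. The loss jumps from $0$ to $1-1/c_0$ at the order $2\log n/\log c_0$. For $n=150$ and $c_0=5$, this leading term is about $6$.

### 2.2. Estimator based on the ridge-type inverse

**Theorem 2.7.** *Assume (A1)-(A3). Consider the estimator of [6] with fixed $t>0$, and put $\gamma=g(0,-t)$. The following statements hold with probability tending to one, and the limits hold in probability.*

*(i) If $m\le(1-\varepsilon)\log n/\gamma$, then $\widehat{\mathbf M}(m,t)$ is positive definite and $E_n(m)\to0$.*

*(ii) If $(1+\varepsilon)\log n/\gamma\le m\le n^{1/3-\varepsilon}$, then $\widehat{\mathbf M}(m,t)$ is invertible and has exactly one negative eigenvalue. If, in addition, $m\le(2-\varepsilon)\log n/\gamma$, then*
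$$\hat P(y_0)-v_0\to0,\qquad E_n(m)-d_2\,(v_0-d_1/d_2)^2\to0 .$$

*In particular, $m^*/\log n\to1/\gamma$ in probability.*

*Proof of Theorem 2.7:* Here $\hat w(0)=0$, so $\hat T_l$ is regular at zero. Besides its poles inside $\Gamma$, the function $\hat w$ has one pole $\mu\in(0,\lambda_N)$, which solves $1/\mu=-Ns(\mu)$. Since $-s$ increases on this interval, $\mu=O(1/n)$, and so $n\mu=1/v_0+o(1)$. In (2.3), we then have
$$a=\frac n{\mu^{-2}+\sum_i(\mu-\lambda_i)^{-2}}=n\mu^2(1+o(1)),\qquad b\asymp\frac1n .$$
Taking $f=1$ in (2.2) shows that $A=\hat A_2$ and $b/a=\hat A_1$. Thus $\hat\Lambda_l$ is the sum of $\hat B_l$ and the contribution (2.3) of $\mu$.

(i) By Lemma 2.4 with $z_1=0$, both $b|\tilde\phi'(\mu)|$ and $|\tilde\phi(\mu)-\phi(y_0)|$ are $o(\|\phi\|)$. Hence
$$\hat\Lambda_l[P\phi]=\int P\phi\,d\nu_l+o(1)\|P\|_*\|\phi\|_*,$$
and Lemma 2.3(iii) applies.

(ii) By (2.4), $\|\mathbf D^{-1}\|=O(n^2)$ and $|\mathbf D^{-1}\boldsymbol\xi|=O(n)$. As in Theorem 2.6, Lemma 2.5 applies with $\rho=n^{-1-\varepsilon/2}$ and $\Delta\to0$. It gives the inertia and $\|\hat P-\bar P\|\to0$.

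Put $H(z)=\hat P(y(z))$. The second bound of Lemma 2.5 and (2.4) yield
$$H(\mu)=O(n\rho\Delta)=o(1),\qquad H'(\mu)=-1/a+O(n^2\rho\Delta)=-1/a+o(n).$$
If $m\le(2-\varepsilon)\log n/\gamma$, then $H''=o(n^2)$ on $[0,\mu]$ by Lemma 2.4(i). Taylor's formula gives
$$\hat P(y_0)=H(0)=\mu/a+o(1)=v_0+o(1).$$
Lemma 2.3(ii) completes the proof. □

Since $g(0,-t)\to\infty$ as $t\downarrow0$, no fixed multiple of $\log n$ lies below the critical order for all ridge parameters.

## 3. Estimator with adjusted concentration ratio

Both transitions in Section 2 are caused by the degree of freedom lost in centering the data. The adjusted estimator, with $\hat w=1/s$ and $\hat c=c$, removes this cause. We now find the limit that remains. Throughout this section, $t\ge0$ is fixed.

### 3.1. Finite sample bound

The first result holds for each individual sample and needs no distributional assumption.

**Theorem 3.1.** *Let $0<\kappa<1$. Suppose that $\mathbf S_n$ has rank $N$, that $1<c\le1/\kappa$, that all $\lambda_i$ lie in $[\kappa,1/\kappa]$, and that $\lambda_1-\bar\lambda\ge\kappa$. For $1/N\le r\le\kappa/2$, let $k(r)$ be the number of eigenvalues in $(\lambda_1-2r,\lambda_1]$. Then the adjusted estimator satisfies*
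$$m^*\le C\,\frac{k(r)\log N}{\sqrt r},$$
*where $C$ depends only on $\kappa$ and $t$.*

*Proof of Theorem 3.1:* We first find a rational function whose square has a negative value under $\hat\Lambda_2$. Put $z_*=\lambda_1+(\lambda_1-\bar\lambda)/(4N)$. Then $0<\hat w(z_*)\le(\lambda_1-\bar\lambda)/4$, and $\hat w'(z_*)\ge1$ by the Cauchy-Schwarz inequality. Since $c\hat q_1=\bar\lambda$, differentiating (2.1) at $z_*$ gives
$$c\,\hat T_2'(z_*)=\frac{\hat w'\,(z_*-\bar\lambda-2\hat w)}{z_*}+\frac{\hat w\,(\bar\lambda+\hat w)}{z_*^2}\ge\frac\kappa{2z_*}.$$
Also $\operatorname{Res}_0\hat T_2=\lambda_H(\bar\lambda-\lambda_H)/c\ge0$, where $\lambda_H$ is the harmonic mean of the $\lambda_i$.

Extend $\hat\Lambda_2$ to rational functions by (2.2). Put $y_*=y(z_*)$ and $\psi(y)=y_*y/(y-y_*)$. Then $\tilde\psi(z)=1/(z_*-z)$ and $\psi(y_0)\in\{0,1/z_*\}$. The residues of $\hat T_2(z)/(z-z_*)^2$ sum to zero, so
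$$\hat\Lambda_2[\psi^2]\le-\hat T_2'(z_*)\le-C_1,\qquad C_1=C_1(\kappa)>0 .\tag{3.1}$$

Next, we replace $\psi$ by a polynomial. Let $I=[\lambda_N,\lambda_1-r]$, and let $\mathcal C_j$ be the Chebyshev polynomial of degree $j$ for the interval $y(I)$. Define
$$W(y)=\frac{y-y_0}{y_*-y_0}\cdot\frac{\mathcal C_j(y)}{\mathcal C_j(y_*)}\prod_{\mu>\lambda_1-2r}\Big(\frac{y-y(\mu)}{y_*-y(\mu)}\Big)^2 ,$$
where the product is over the poles of $\hat w$. By interlacing, it has at most $k(r)$ factors. Since $W(y_*)=1$, the function $P=\psi(1-W)$ is a polynomial of degree at most $j'=j+2k(r)+1$.

The interval $I$ has length at least $\kappa/2$. Moreover, $z_*-\mu\ge\kappa/(4N)$ for all poles, and $z_*$ is at distance at least $r$ from $I$. Therefore
$$\omega:=\max_I|\tilde W|\le(CN)^{2k(r)+1}e^{-j\sqrt r/C}.$$

Put $H(z)=\tilde\psi^2\tilde W(\tilde W-2)/z$. We have $\hat w=z-\bar\lambda-\sum_\mu a_\mu/(z-\mu)$, with $a_\mu>0$ and
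$$\sum_\mu a_\mu=N^{-1}\sum_i(\lambda_i-\bar\lambda)^2\le\kappa^{-2}.$$
Since $W(y_0)=0$, formulae (2.1) and (2.2) give
$$c\,\hat\Lambda_2[P^2-\psi^2]=\sum_\mu a_\mu(\mu-\bar\lambda)H(\mu)-\sum_{\mu,\mu'}a_\mu a_{\mu'}\frac{H(\mu)-H(\mu')}{\mu-\mu'},$$
where the quotient means $H'(\mu)$ if $\mu=\mu'$.

Both $H$ and $H'$ vanish at the poles above $\lambda_1-2r$. If $\omega\le1$, Markov's inequality gives $|H|\le CN^2\omega$ and $|H'|\le CN^3j'^2\omega$ on $I$. Any two poles either both lie in $I$, or both exceed $\lambda_1-2r$, or are at least $r\ge1/N$ apart. Hence
$$|\hat\Lambda_2[P^2-\psi^2]|\le CN^3j'^2\omega .$$
Choose $j=\lceil C_2k(r)\log N/\sqrt r\,\rceil$ with $C_2$ large. Then $\omega\le1$ and the last bound is smaller than $C_1$. By (3.1), $\hat\Lambda_2[P^2]<0$. □

### 3.2. Regular population spectrum

**Theorem 3.2.** *Assume (A1)-(A3), and consider the adjusted estimator with either inverse. Then*
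$$\frac{\log m^*}{\log n}\to\frac13\qquad\text{in probability.}$$
*Moreover, $E_n(m)\to0$ in probability for every sequence $m\le n^{1/3-\varepsilon}$.*

*Proof of Theorem 3.2:* Let $m\le n^{1/3-\varepsilon}$. All poles of $\hat w$ now lie inside $\Gamma$, so (2.2) reads $\hat\Lambda_l[f]=\hat B_l[f]+\hat A_lf(y_0)$. By Lemma 2.2,
$$\hat\Lambda_l[P\phi]=\int P\phi\,d\nu_l+o(1)\|P\|_*\|\phi\|_* .$$
Thus $m<m^*$, and Lemma 2.3(iii) gives $E_n(m)\to0$.

For the upper bound, (R1) and (R2) verify the hypotheses of Theorem 3.1 for a small $\kappa$. Take $r=n^{-2/3+\varepsilon}$, and let $x_+=\max K_n$. By (R1), both $N\varrho([x_+-r,x_+])$ and $N\varrho([x_+-3r,x_+])$ are of order $n^{3\varepsilon/2}$. By (R2), $\lambda_1\ge x_+-r$ and $k(r)\le Cn^{3\varepsilon/2}$. Theorem 3.1 gives $m^*\le Cn^{1/3+\varepsilon}\log n$. Since $\varepsilon$ is arbitrary, the theorem follows. □

### 3.3. Spiked population spectrum

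One isolated population eigenvalue is enough to undo this gain. Let $\boldsymbol\Sigma=\mathbf I_p+(\sigma-1)\mathbf u\mathbf u^\top$, with a unit vector $\mathbf u$ and a fixed $\sigma>1+\sqrt{c_0}$. By [2],
$$\lambda_1\to\theta=\sigma+\frac{c_0\sigma}{\sigma-1}\qquad\text{in probability.}$$
In this subsection, $w$, $\nu_l$, $K$ and $g$ are those of the identity covariance matrix. In particular, $\nu_1=\nu_2$ and $w(\theta)\to\sigma$.

**Theorem 3.3.** *Assume (A2) and the spiked model above. Consider the adjusted estimator with either inverse, and put $\gamma=g(\theta,-t)$. Then*
$$\frac{m^*}{\log n}\to\frac3{2\gamma}\qquad\text{in probability.}$$
*If $(\frac32+\varepsilon)\log n/\gamma\le m\le(3-\varepsilon)\log n/\gamma$, then $\hat P$ exists with probability tending to one. Moreover, the eigenvalue of $\hat P(\mathbf S_n^\#)$ that belongs to the leading eigenvector of $\mathbf S_n$ converges in probability to $-1/\sigma$.*

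For the Moore-Penrose inverse, the conformal map of Section 2.1 gives
$$\gamma=\log\frac{\sigma\sqrt{c_0}}{\sigma-1+c_0}.$$

*Proof of Theorem 3.3:* It suffices to consider $m=O(\log n)$. The $N\times N$ companion matrix of $\mathbf S_n$ is a positive rank-one perturbation of the companion matrix for $\boldsymbol\Sigma=\mathbf I_p$. By interlacing, $\lambda_2,\dots,\lambda_N$ satisfy (R2). The eigenvalue $\lambda_1$ changes $s$ on $\Gamma$, and also $\hat q_l$, by $O(1/n)$. Hence (2.6) remains valid. Evaluating (2.1) at zero gives $\operatorname{Res}_0\hat T_l=d_l+O(n^{-1+\delta})$. Define
$$Q(P,\phi)=\hat B_2[P\phi]+P(y_0)\phi(y_0)\operatorname{Res}_0\hat T_2,\qquad U(\phi)=\hat B_1[\phi]+\phi(y_0)\operatorname{Res}_0\hat T_1 .$$
With respect to $\|\cdot\|_*$, we have $Q(\phi,\phi)=(1+o(1))\|\phi\|_*^2$ and $\|U-Q(1,\cdot)\|\le n^{-1+2\delta}$.

Near $\theta$,
$$s(z)=G(z)+\frac1{N(z-\lambda_1)}+o(1),$$
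where the remainder is analytic. Thus the only pole $\mu$ of $\hat w$ outside $\Gamma$ satisfies $N(\lambda_1-\mu)\to\sigma$ and $a=N(\lambda_1-\mu)^2(1+o(1))$. Cauchy's formula on a fixed circle around $\theta$ gives $w_\mu\to\sigma$. The bracket in the formula for $A$ in (2.3) therefore tends to
$$2\sigma-\theta+c_0=\sigma-\frac{c_0}{\sigma-1}>1 .$$
Consequently, $A\asymp n^{-1}$ is positive and $b\asymp n^{-2}$. By (2.2), the functionals $\hat\Lambda_2$ and $\hat\Lambda_1$ are $Q$ and $U$ plus the contribution (2.3) of $\mu$.

Completing the square and using Lemma 2.4(i) with $z_1=\theta$, we get
$$(JP)^\top\mathbf DJP\ge-\frac{b^2}A\tilde P'(\mu)^2\ge-Cn^{-3}e^{2m(\gamma+\delta)}\|P\|_*^2 .$$
So $\widehat{\mathbf M}(m,t)$ is positive definite for $m\le(\frac32-\varepsilon)\log n/\gamma$.

Now let $m\ge(\frac32+\varepsilon)\log n/\gamma$. By Lemma 2.4(ii), we may take $\rho=Ce^{-m(\gamma-\delta)}\le n^{-3/2-\varepsilon/2}$, while $\|\mathbf D^{-1}\|=O(n^3)$. Lemma 2.5 with $\bar P=1$ shows that $\widehat{\mathbf M}(m,t)$ is invertible with exactly one negative eigenvalue. This determines $m^*$.

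In that lemma, $\Delta\le n^{-1+2\delta}+Cn\rho$, so $n^2\rho\Delta\to0$. For $H(z)=\hat P(y(z))$, formula (2.4) gives
$$H(\mu)=O(n^2\rho\Delta)=o(1),\qquad H'(\mu)=-1/a+O(n^3\rho\Delta)=-1/a+o(n).$$
Lemma 2.4(i), applied to $\hat P-1$, yields on $[\mu,\lambda_1]$
$$n^{-2}|H''|\le Cn^{-3+2\delta}e^{m(\gamma+\delta)}+Cn^{-1}e^{2\delta m}.$$
This tends to zero if $m\le(3-\varepsilon)\log n/\gamma$. By Taylor's formula,
$$H(\lambda_1)=-\frac{\lambda_1-\mu}a+o(1)\to-\frac1\sigma .\qquad\square$$

## 4. Summary

The estimated loss behind the higher-order shrinkage estimators has a unique minimum exactly when the order is below a critical value. For normal data, a regular population spectrum and a fixed ridge parameter, we have shown that this value is an explicit multiple of $\log n$ for the estimators of [6]. We have also computed their excess loss on both sides of it.

Using the concentration ratio $p/(n-1)$ makes no asymptotic difference at a fixed order, yet it raises the critical order to $n^{1/3+o(1)}$. Up to the order $n^{1/3-\varepsilon}$, the adjusted estimator is asymptotically as good as the best polynomial chosen with knowledge of $\boldsymbol\Sigma$. In the identity model with one supercritical spike, the critical order is again logarithmic, and passing it reverses the sign of an estimated eigenvalue.

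We have not identified the factor $n^{o(1)}$ in Theorem 3.2, nor the loss of the adjusted estimator beyond that order. Non-normal data and a data-driven ridge parameter are also not covered.

## Bibliography

1. B. Adcock, R. B. Platte, and A. Shadrin, *Optimal sampling rates for approximating analytic functions from pointwise samples*, IMA Journal of Numerical Analysis **39** (2019), 1360–1390.
2. J. Baik and J. W. Silverstein, *Eigenvalues of large sample covariance matrices of spiked population models*, Journal of Multivariate Analysis **97** (2006), 1382–1408.
3. P. Biane, *On the free convolution with a semi-circular distribution*, Indiana University Mathematics Journal **46** (1997), 705–718.
4. T. Bodnar, A. Derumigny, and N. Parolya, *Higher-order nonlinear shrinkage estimation of large-dimensional covariance and precision matrices*, 2026, arXiv:2612.04254.
5. T. Bodnar and N. Parolya, *Reviving pseudo-inverses: Asymptotic properties of large dimensional Moore-Penrose and ridge-type inverses with applications*, 2024, arXiv:2403.15792.
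6. T. Bodnar and N. Parolya, *Higher-order nonlinear shrinkage estimator of large-dimensional precision matrix*, Theory of Probability and Mathematical Statistics **113** (2025), 23–38.
7. T. Chen and T. Trogdon, *Stability of the Lanczos algorithm on matrices with regular spectral distributions*, 2023, arXiv:2302.14842.
8. X. Ding and T. Trogdon, *A Riemann–Hilbert approach to the perturbation theory for orthogonal polynomials: Applications to numerical linear algebra and random matrix theory*, 2021, arXiv:2112.12354.
9. A. Knowles and J. Yin, *Anisotropic local laws for random matrices*, Probability Theory and Related Fields **169** (2017), 257–352.
10. O. Ledoit and S. Péché, *Eigenvectors of some large sample covariance matrix ensembles*, Probability Theory and Related Fields **151** (2011), 233–264.
11. O. Ledoit and M. Wolf, *Shrinkage estimation of large covariance matrices: Keep it simple, statistician?*, Journal of Multivariate Analysis **186** (2021), 104796.
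12. X. Mestre, *Improved estimation of eigenvalues and eigenvectors of covariance matrices using their sample estimates*, IEEE Transactions on Information Theory **54** (2008), 5113–5129.
13. T. Ransford, *Potential theory in the complex plane*, Cambridge University Press, 1995.
14. S. Zheng, Z. Bai, and J. Yao, *Substitution principle for CLT of linear spectral statistics of high-dimensional sample covariance matrices with applications to hypothesis testing*, Annals of Statistics **43** (2015), 546–591.
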